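\documentclass[conference]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RG}{R_{\mathrm{G}}}
\newcommand{\RH}{R_{\mathrm{HK}}}
\newcommand{\Cs}{C_{\mathrm{sum}}}

\begin{document}
\title{On the Suboptimality of Gaussian Inputs for the Cascade Gaussian Z-Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian inputs achieve the sum capacity of every 2-user Gaussian Z-interference channel. It is shown that this fails once two such channels are cascaded: on an open set of 3-user cascades, the sum capacity is strictly above the best Han-Kobayashi sum rate with Gaussian inputs, even with time sharing and power control. The regime is asymptotic. The power $P_1$ of the first user tends to zero, the first cross link has power gain $P_1^{-\beta}$ with $3<\beta<5$, the second is weak, and the other two powers are large. In this regime, the gap between the Han-Kobayashi sum rate and a genie bound is determined to leading order, both for Gaussian inputs and for arbitrary inputs. Both gaps tend to zero, but the first is larger by a factor asymptotic to $2(5-\beta)\ln(1/P_1)/(3\pi^2)$. The converses restrict only the codebook of the first user. Counterexamples follow for every number of users $K\geq3$.
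\end{abstract}

\section{Introduction}
For the 2-user Gaussian Z-interference channel (GZIC), a Han-Kobayashi (HK) scheme \cite{HK} with Gaussian inputs achieves the sum capacity at all gains and powers \cite{Sato}\cite{Sason}. With more users, Gaussian random codes can lose to lattice codes that align several interferers at one receiver \cite{Bresler}. Looking for a $K$-user network in which Gaussian HK schemes remain optimal, Liu and Erkip \cite{LiuErkip} introduced the cascade GZIC (CGZIC), where receiver $i$ is disturbed only by transmitter $i-1$. This network has no cycle, and no receiver has two interferers to align. They proved sum rate optimality in several regimes for $K=3$, and noted that the general HK scheme is hard to evaluate because its best input distribution is unknown.

In this paper, we show that Gaussian inputs are not sum rate optimal for the CGZIC, already for $K=3$. We do so by optimizing the general HK scheme, to leading order, in an asymptotic regime with one strong and one weak link. The measure of performance is the gap to the sum capacity of the channel with the first cross link removed. We find this gap, including its leading constant, for Gaussian inputs and for arbitrary inputs, allowing time sharing and power control in both cases. The ratio of the two gaps is unbounded. In the better scheme, for a small fraction of the time, user 1 sends rare pulses from a four-point constellation and user 2 gives its private signal a bounded support. Our converses allow users 2 and 3 arbitrary codes, chosen independently of the codebook of user 1. Hence it is user 1, whose receiver sees no interference at all, that has to give up the Gaussian codebook. The gaps are very small in absolute terms, and we do not determine the sum capacity itself.

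In related work, Zhou and Yu \cite{Zhou} extended the constant gap result of \cite{Etkin} to cyclic networks, and \cite{Chaluvadi} gives further conditions under which Gaussian schemes achieve the sum capacity of a cascade. Abbe and Zheng \cite{Abbe} improved on Gaussian inputs at fixed powers by Hermite perturbations. The work closest to ours is that of J.~Liu \cite{JLiu}, who obtained such improvements for the 2-user GZIC (see also \cite{NairZhao}) and singled out the tradeoff between the entropy of a sum and the Fisher information of one summand. He also showed that his instability disappears at the Gaussian optimizers once power control \cite{Costa} is allowed. The same tradeoff governs our problem. The new ingredient is that the extra receiver of a cascade can make power control expensive while leaving the shape of the input almost free. Recently, Wydaeghe \cite{Wydaeghe} gave a computer-verified two-sided 2-user channel on which non-Gaussian inputs exceed every Gaussian HK sum rate by at least $4.9\times10^{-15}$ nats. To our knowledge, no counterexample with power control was known for a cascade of one-sided channels.

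Section II gives the model and the regime. The two HK sum rates are evaluated in Section III. Section IV draws the consequences for the sum capacity, and Section V discusses the mechanism and the $K$-user case.

\emph{Notation}: Rates are in nats, $\C(x)\triangleq\frac12\ln(1+x)$, $[x]_+\triangleq\max\{x,0\}$ and $\ln_+x\triangleq[\ln x]_+$. The letter $Z$ denotes a standard Gaussian variable or vector, independent of everything else. We write $h(\cdot)$ for differential entropy and $J(S)=\int|\nabla f|^2/f$ for the Fisher information of $S$ with density $f$.

\section{Channel Model}
The $K$-user CGZIC in standard form is
\begin{align*}
 Y_1&=X_1+Z_1,\\
 Y_i&=X_i+a_{i-1}X_{i-1}+Z_i,\quad i=2,\ldots,K,
\end{align*}
with i.i.d.\ $\mathcal N(0,1)$ noises, independent uniform messages and average power constraints $P_i$. Its sum capacity is denoted by $\Cs$. Until Section V we take $K=3$.

In a \emph{random code} of length $n$, user $i$ draws a codebook $\B_i$. The codebooks are independent of each other, of the messages and of the noise, and they are known to all receivers. The transmitted words satisfy $\E|X_i^n|^2\leq nP_i$, and the decoders are arbitrary. Expectations, distributions and error probabilities are averaged over messages and codebooks. A deterministic codebook is a special case.

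\begin{definition}
Let $\RH$ be the supremum of the HK sum rates over all auxiliary variables, input distributions and finite time sharing variables $Q$, where only the powers averaged over $Q$ are constrained. Let $\RG$ be the same supremum when all signals are Gaussian given $Q$. Let $\RH^+$ be the supremum of the sum rates achievable by random codes in which $X_1^n$ has independent coordinates. Let $\RG^+$ be the supremum for random codes in which $X_1^n$ is a Gaussian vector with any covariance.
\end{definition}

In an HK scheme the time sharing sequence can be fixed, after which the codeword symbols are drawn independently over time. Therefore
\begin{equation}\label{classes}
 \RG\leq\RG^+,\qquad \RG\leq\RH\leq\min\{\RH^+,\Cs\}.
\end{equation}

\begin{definition}\label{regime}
For $0<a_2<1$ and $3<\beta<5$, the \emph{pulse regime} is the family of channels
\begin{equation*}
 P_1=\eps,\qquad a_1^2=\eps^{-\beta},\qquad P_2,P_3\geq a_1^6,
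\end{equation*}
with $\eps\to0$. We put
\begin{equation*}
 N=\frac1{a_2^2},\qquad L=\frac{N-1}{2a_1^2},\qquad \kappa=\frac{5-\beta}{3}.
\end{equation*}
\end{definition}

All asymptotic notation in $\eps$ is uniform in the block length, in $P_2,P_3$, and in $(a_2,\beta)$ over compact subsets of $(0,1)\times(3,5)$. Inside proofs it may depend on a parameter $\theta$, which is sent to zero last.

Giving $X_1^n$ to receiver 2 leaves a point to point channel and a weak GZIC. By \cite{Sason},
\begin{equation*}
 \Cs\leq\bar R\triangleq\C(P_1)+\C(P_2)+\C\big(\tfrac{P_3}{1+a_2^2P_2}\big).
\end{equation*}
It is convenient to work with
\begin{equation*}
 \bar R_\infty\triangleq\C(\eps)+\C(P_3+a_2^2P_2)+\tfrac12\ln N,
\end{equation*}
which satisfies
\begin{equation}\label{barR}
 0\leq\bar R_\infty-\bar R=\tfrac12\ln\tfrac{N+P_2}{1+P_2}=O(a_1^{-6}).
\end{equation}

\section{Sum Rate of Gaussian and General HK Schemes}
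\begin{theorem}\label{main}
In the pulse regime, for $R\in\{\RG,\RG^+\}$,
\begin{equation}\label{gaussgap}
 \bar R-R=(1+o(1))\,L,
\end{equation}
whereas for $R\in\{\RH,\RH^+\}$,
\begin{equation}\label{hkgap}
 \bar R-R=(1+o(1))\,\frac{3\pi^2}{2(5-\beta)\ln(1/\eps)}\,L.
\end{equation}
\end{theorem}

The proof uses three lemmas. The first two limit the information that can pass through a noise of small Fisher information. The third measures what a non-Gaussian input costs at receiver 1.

\subsection{Three Lemmas}
We use de Bruijn's identity $\frac{d}{ds}h(S+\sqrt sZ)=\frac12J(S+\sqrt sZ)$, and the fact that adding an independent variable cannot increase $J$ \cite{Dembo}.

\begin{lemma}\label{simple}
Let $S$ and $U$ be independent random vectors with finite second moments, and let $J=J(S)<\infty$.

(a) If $U$ is Gaussian with covariance $sI$, then $I(U;U+S)\leq sJ/2$.

(b) In general, $I(U;U+S)\leq\sqrt{J\,\E|U|^2}$.
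\end{lemma}
\begin{IEEEproof}
Since $I(U;U+S)=h(S+U)-h(S)$, part (a) follows from the two facts above. For (b) we use a noisy copy of $S$ as side information, in the manner of \cite{Etkin}. With $G=\sqrt sZ$,
\begin{align*}
 h(S+U)&=h(S+U|S+G)+I(S+U;S+G)\\
 &\leq h(U-G)+h(S+G)-h(G)\\
 &\leq \E|U|^2/(2s)+h(S)+sJ/2.
\end{align*}
Now minimize over $s$.
\end{IEEEproof}

For a fixed regular noise and a weak scalar input, the mutual information is asymptotic to $J\,\mathrm{Var}(U)/2$ \cite{Prelov}. Rare large inputs can do better, as in the theory of capacity per unit cost \cite{Verdu}. The next lemma bounds the improvement uniformly over the noise.

\begin{lemma}\label{sharp}
For every $\theta>0$ there is a constant $c_\theta$ with the following property. Let $S$ be a real variable with a positive, continuously differentiable density and $J=J(S)<\infty$. Let $U$ be independent of $S$. Then for every $v>0$,
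\begin{multline*}
 I(U;U+S)\leq J\Big\{\big(\tfrac1{\pi^2}+\theta\big)\,\E\big[U^2\ln_+\tfrac{U^2}{v}\big]\\
 +c_\theta(\E U^2+v)\Big\}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
By scaling, assume $v=1$. Let $f$ be the density of $S$, $f_u=f(\cdot-u)$ and $\psi=\sqrt f$, so that $J=4\int\psi'^2$. Fix $0<\delta\leq\frac12$. In this proof the implied constants depend only on $\delta$.

Step 1. Let $B=\{y:f(y)\leq\delta^2f_u(y)\}$. We claim that
\begin{equation}\label{exit}
 \int_Bf_u\leq\big(\tfrac1\pi+\delta\big)^2u^2J.
\end{equation}
The set is empty for $u=0$, and by reflection we may assume $u>0$. The left side is the integral of $\psi^2$ over the closed set $B'=\{x:\psi(x+u)\leq\delta\psi(x)\}$. Take $x\in B'$, and let $\|\cdot\|$ be the $L^2$ norm on $[x,x+u]$. Then
\begin{equation*}
 \psi(x+u)\leq\tfrac{\delta}{1-\delta}\big(\psi(x)-\psi(x+u)\big)\leq2\delta\sqrt u\,\|\psi'\|.
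\end{equation*}
Wirtinger's inequality for a function vanishing at one endpoint gives $\|\psi-\psi(x+u)\|\leq\frac{2u}{\pi}\|\psi'\|$. Hence
\begin{equation}\label{interval}
 \|\psi\|^2\leq4\big(\tfrac1\pi+\delta\big)^2u^2\|\psi'\|^2.
\end{equation}
Given $M$, let $x_1$ be the least point of $B'\cap[-M,\infty)$ and $x_{i+1}$ the least point of $B'\cap[x_i+u,\infty)$, as long as these sets are nonempty. The intervals $[x_i,x_i+u]$ have disjoint interiors and cover $B'\cap[-M,\infty)$. Summing (\ref{interval}) and letting $M\to\infty$ proves (\ref{exit}).

Step 2. Let $A_s(y)=\frac1{2s}\int_{y-s}^{y+s}f$. For $|u|\leq s$,
\begin{equation*}
 |f_u(y)-A_s(y)|^2\leq\Big(\int_{y-s}^{y+s}|f'|\Big)^2\leq2sA_s(y)\int_{y-s}^{y+s}\frac{f'^2}{f}.
\end{equation*}
Dividing by $A_s(y)$ and integrating, we get
\begin{equation}\label{chi}
 \int\frac{(f_u-A_s)^2}{A_s}\leq4s^2J.
\end{equation}
Choose weights $w_k$ proportional to $4^{-(1+\delta)k}$, $k\geq0$, with sum $\frac12$, and define the density
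\begin{equation*}
 r=\tfrac12f+\sum_{k\geq0}w_kA_{2^k}.
\end{equation*}
It is a mixture of the shifts $f_{u'}$, and the mixing law has second moment $\sum_kw_k4^k/3=O(1)$. Since $\int(\sqrt{f_u}-\sqrt{f_{u'}})^2\leq(u-u')^2J/4$, convexity of the squared Hellinger distance gives
\begin{equation}\label{hell}
 \int(\sqrt{f_u}-\sqrt r)^2=O\big((1+u^2)J\big).
\end{equation}

Step 3. Write $D(f_u\|r)=\int(f_u\ln\frac{f_u}r-f_u+r)$. Outside $B$ we have $f_u/r\leq2/\delta^2$, so the integrand is at most a constant times $(\sqrt{f_u}-\sqrt r)^2$. To treat $B$, let $k\geq0$ be the least integer with $s=2^k\geq|u|$, so that $s^2\leq4\max\{u^2,1\}$. We use the three pointwise bounds
\begin{align*}
 r&\leq2f_u+2(\sqrt{f_u}-\sqrt r)^2,\\
 \ln(f_u/r)&\leq\ln(1/w_k)+f_u/A_s,\\
 f_u^2/A_s&\leq2f_u+4(f_u-A_s)^2/A_s.
\end{align*}
The last is checked separately for $f_u\leq2A_s$ and $f_u>2A_s$. With (\ref{chi}) and (\ref{hell}), they yield
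\begin{equation*}
 D(f_u\|r)\leq\big(\ln\tfrac1{w_k}+3\big)\int_Bf_u+O\big((1+u^2)J\big).
\end{equation*}
Since $\ln(1/w_k)\leq(1+\delta)\ln_+u^2+O(1)$, (\ref{exit}) gives
\begin{multline*}
 D(f_u\|r)\leq(1+\delta)\big(\tfrac1\pi+\delta\big)^2J\,u^2\ln_+u^2\\
 +O\big((1+u^2)J\big).
\end{multline*}
Finally $I(U;U+S)\leq\E\,D(f_U\|r)$. Taking $\delta$ small proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{cost}
Let $X$ be real with $\E X^2=p$, and put $D(X)=\C(p)-I(X;X+Z)$.

(a) $D(X)\geq\frac1{2e}\big[\frac1{25}\E(X^2\min\{X^2,1\})-\frac18p^2\big]_+^2$.

(b) If $|X|\leq1$, $p\leq\frac12$ and $\E X=\E X^3=0$, then $D(X)\leq4(\E X^4)^2$.
\end{lemma}
\begin{IEEEproof}
$D(X)$ is the divergence of the law of $X+Z$ from $\mathcal N(0,1+p)$. Pinsker's inequality, tested with the cosine, gives
\begin{equation*}
 D(X)\geq\tfrac1{2e}\big(\E\cos X-e^{-p/2}\big)^2.
\end{equation*}
Part (a) follows from $e^{-p/2}\leq1-\frac p2+\frac{p^2}8$ and
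\begin{equation*}
 \cos x\geq1-\tfrac12x^2+\tfrac1{25}x^2\min\{x^2,1\}.
\end{equation*}
For $|x|\leq1$ this bound comes from the Taylor series. For $|x|\geq1$ it holds because $(1-\cos x)/x^2\leq1-\cos1<0.46$.

Part (b) is the moment matching argument of \cite{WuVerdu}. Let $\phi$ be the standard normal density, and let $m_k$ and $g_k$ be the moments of $X$ and of $\mathcal N(0,p)$. The two output densities are $\phi\sum_km_k\mathrm{He}_k/k!$ and $\phi\sum_kg_k\mathrm{He}_k/k!$, where $\mathrm{He}_k$ are the Hermite polynomials. The second density is at least $\phi/\sqrt{1+p}$. Bounding the divergence by the $\chi^2$ divergence,
\begin{equation*}
 D(X)\leq\sqrt{1+p}\,\sum_{k\geq4}\frac{2m_k^2+2g_k^2}{k!}.
\end{equation*}
Here $|m_k|\leq m_4$, $g_{2j+1}=0$, $g_{2j}^2/(2j)!\leq p^{2j}$ and $p^2\leq m_4$. So the right side is at most $2\sqrt{3/2}\,(e-\frac83+\frac43)m_4^2<4m_4^2$.
\end{IEEEproof}

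\subsection{Achievability}
\begin{IEEEproof}[Proof of the achievability in Theorem \ref{main}]
Given $Q$, let $X_1$ and $V$ be independent, with $\E[X_1^2|Q]=\eps$ and $\E[V^2|Q]\leq a_1^3$. Assume that
\begin{equation}\label{decode}
 I(X_1;a_1X_1+V+Z|Q)\geq\C(\eps).
\end{equation}
User 1 sends only a common message. User 2 sends $X_2=W+V$, where $V$ is private and $W\sim\mathcal N(0,P_2-a_1^3)$ is common. User 3 sends $X_3\sim\mathcal N(0,P_3)$. Consider the rates
\begin{align*}
 R_1&=I(X_1;Y_1|Q),& R_{2c}&=I(W;Y_3|Q),\\
 R_{2p}&=I(V;V+Z|Q),& R_3&=I(X_3;Y_3|W,Q).
\end{align*}
Receiver 3 decodes $W$ and then $X_3$. Receiver 2 decodes $W$, then $X_1$, then $V$. Its second step is possible by (\ref{decode}). Its first step is possible because Gaussian noise is the worst noise for a Gaussian input and $P_3\geq a_1^6$:
\begin{equation*}
 I(W;Y_2|Q)\geq\C\Big(\tfrac{P_2-a_1^3}{1+a_1^2\eps+a_1^3}\Big)\geq\C\Big(\tfrac{P_2-a_1^3}{N(1+P_3)}\Big)\geq R_{2c}.
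\end{equation*}
Dropping $V$ from $Y_3$ can only reduce its entropy, so
\begin{align*}
 R_{2c}&+R_3+R_{2p}\\
 &=h(Y_3|Q)-h(a_2V+Z|Q)+h(V+Z|Q)-h(Z)\\
 &\geq\C\big(P_3+a_2^2(P_2-a_1^3)\big)+\tfrac12\ln N\\
 &\quad-\big[h(V+\sqrt NZ|Q)-h(V+Z|Q)\big].
\end{align*}
The first term is $\C(P_3+a_2^2P_2)-O(a_1^{-3})$, since $P_2\geq a_1^6$. We bound the bracket by de Bruijn's identity. By (\ref{barR}), the sum rate $R$ of this HK scheme satisfies
\begin{equation}\label{loss}
 \bar R-R\leq\E_QD(X_1)+\tfrac{N-1}2\,\E_QJ(V)+O(a_1^{-3}),
\end{equation}
where $D$ and $J$ are evaluated under the laws given $Q$.

Case 1 (Gaussian inputs). Take $Q$ constant, $X_1\sim\mathcal N(0,\eps)$ and $V\sim\mathcal N(0,a_1^2-1)$. Then (\ref{decode}) holds with equality, and (\ref{loss}) gives $\bar R-\RG\leq(1+o(1))L$.

Case 2 (general inputs). Fix $0<\theta<1$ and let $q=\eps^\kappa\ln(1/\eps)$. Let $\xi$ take the values $1$, $-\theta$ and $-1/\theta$ with probabilities
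\begin{equation*}
 q,\qquad\frac{q}{\theta(1+\theta^2)},\qquad\frac{q\theta^3}{1+\theta^2},
\end{equation*}
and the value $0$ otherwise. Then $\E\xi=\E\xi^3=0$ and $\E\xi^2=mq$, where $m=1+2\theta/(1+\theta^2)$. Let $V_0$ have the density
\begin{equation*}
 \frac{2\theta}{1+\theta}\times\begin{cases}
 \cos^2\frac{\pi\theta(x+1)}2,&-1-\frac1\theta\leq x\leq-1,\\[2pt]
 \cos^2\frac{\pi(x+1)}2,&-1\leq x\leq0,
 \end{cases}
\end{equation*}
and zero elsewhere. This is a lopsided version of the classical minimizer of Fisher information on an interval \cite{Bickel}. Direct integration gives
\begin{equation*}
 J(V_0)=\pi^2\theta,\qquad\mu\triangleq\Pr(V_0>-1)=\tfrac\theta{1+\theta}.
\end{equation*}

We use two time slots. In a fraction $\lambda$ of the time,
\begin{equation*}
 X_1=b\,\xi,\qquad V=uV_0,\qquad b^2=\tfrac{\eps}{mq},\qquad u=a_1b.
\end{equation*}
In the remaining time $X_1\sim\mathcal N(0,\eps)$ and $V\sim\mathcal N(0,a_1^3)$. Since $b\to0$, we have $\E[V^2|Q]\leq a_1^3$ for small $\eps$. Also $u\geq1/\eps$ for small $\eps$.

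Let $I_*=I(\xi;\xi+V_0+Z/u)$ be the mutual information in (\ref{decode}) during the first slot. Consider the event
\begin{equation*}
 A=\{\xi+V_0+Z/u>u^{-1/2}\}.
\end{equation*}
If $\xi\neq1$, then $\xi+V_0\leq0$, so $\Pr(A|\xi\neq1)\leq e^{-u/2}\leq q$. Thus $\Pr(A)\leq2q$, while $\Pr(A|\xi=1)\to\mu$. By data processing, keeping only the term $\xi=1$,
\begin{align*}
 I_*&\geq q\Big(\Pr(A|\xi=1)\ln\tfrac1{\Pr(A)}-\ln2\Big)\\
 &\geq(1-o(1))\,\mu q\kappa\ln(1/\eps).
\end{align*}
Choose $\lambda=\eps/(2I_*)$. It tends to zero because $\kappa<1$, and (\ref{decode}) holds because $\C(\eps)\leq\eps/2$.

In the first slot $\E X_1^4=O(\eps^2/q)$. Lemma \ref{cost}(b) gives
\begin{equation*}
 \E_QD(X_1)=O\Big(\frac{\lambda\eps^4}{q^2}\Big)=O\Big(\frac{\eps^{5-3\kappa}}{\ln^4(1/\eps)}\Big)=o\Big(\frac L{\ln(1/\eps)}\Big),
\end{equation*}
as $5-3\kappa=\beta$. Moreover,
\begin{equation*}
 \E_QJ(V)\leq\frac{\lambda\pi^2\theta}{u^2}+\frac1{a_1^3}\leq(1+o(1))\frac{\pi^2(1+\theta)m}{2\kappa a_1^2\ln(1/\eps)}.
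\end{equation*}
Substitute these bounds into (\ref{loss}). Since $(1+\theta)m\to1$ as $\theta\to0$, the gap $\bar R-\RH$ is at most the right side of (\ref{hkgap}).
\end{IEEEproof}

\subsection{Converse}
\begin{IEEEproof}[Proof of the converse in Theorem \ref{main}]
By (\ref{classes}), it suffices to bound $\RG^+$ and $\RH^+$. Fix a random code of length $n$ and omit the superscripts $n$. If $X_1$ is a Gaussian vector, apply to all inputs and outputs an orthogonal matrix that diagonalizes its covariance. This leaves the channel unchanged. So in both cases we may assume that the coordinates $X_{1t}$ are independent.

Let $\B=(\B_1,\B_2,\B_3)$ and $r_i=\frac1nI(X_i;Y_i|\B)$. By Fano's inequality and (\ref{barR}), it suffices to show that
\begin{equation*}
 \Delta\triangleq\bar R_\infty-r_1-r_2-r_3
\end{equation*}
is at least the right side of (\ref{gaussgap}) or (\ref{hkgap}), respectively. We may therefore assume $\Delta\leq L$.

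Step 1 (reduction to scalar channels). Put $S=X_2+\sqrt NZ$. Then
\begin{align}
 nr_1&\leq\textstyle\sum_tI(X_{1t};X_{1t}+Z_t),\label{c1}\\
 nr_2&\leq h(X_2+Z|\B_2)-h(Z),\label{c2}\\
 n(r_1+r_2)&\leq h(S+a_1X_1|\B_2)-h(Z),\label{c3}\\
 nr_3&\leq n\C(P_3+a_2^2P_2)+\tfrac n2\ln N\notag\\
 &\quad+h(Z)-h(S|\B_2).\label{c4}
\end{align}
For (\ref{c2}), give $X_1$ to receiver 2. For (\ref{c3}), $a_1\geq1$ implies $I(X_1;Y_1|\B)\leq I(X_1;Y_2|X_2,\B)$, so $n(r_1+r_2)\leq h(Y_2|\B)-h(Z)$. Dropping $\B_1,\B_3$ and adding independent noise can only increase this entropy. For (\ref{c4}), use the power constraints and note that $a_2S=a_2X_2+Z$.

Define
\begin{equation*}
 d_1=\C(\eps)-r_1,\qquad d_2=\tfrac1n\big[h(S|\B_2)-h(Z)\big]-r_2.
\end{equation*}
Both are nonnegative, and (\ref{c4}) says that $d_1+d_2\leq\Delta$.

Let $\Omega_t$ consist of $\B_2$ and all coordinates of $S$ other than $S_t$. The density of $S_t$ given $\Omega_t$ is positive and smooth. Let $j_t$ be the Fisher information of $S_t/a_1$ given $\Omega_t$, averaged over $\Omega_t$, and let $\bar\jmath=\frac1n\sum_tj_t$. Then $n\bar\jmath/a_1^2$ is the average Fisher information of $S$ given $\B_2$. The Fisher information of $X_2+\sqrt sZ$ is nonincreasing in $s$, so (\ref{c2}) and de Bruijn's identity give $d_2\geq L\bar\jmath$. Thus
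\begin{equation}\label{budget}
 \bar\jmath\leq\Delta/L\leq1,\qquad d_1\leq L=O(\eps^\beta).
\end{equation}
Next, $r_1-d_2\geq\C(\eps)-\Delta$, so (\ref{c3}) yields
\begin{equation}\label{need}
 (1-o(1))\tfrac\eps2\leq\tfrac1nI(X_1;X_1+S/a_1|\B_2).
\end{equation}
Expand the right side by the chain rule. Since the $X_{1t}$ are independent, the $t$th term can only grow when we condition on all the other coordinates of $X_1$. Hence
\begin{equation}\label{need2}
 (1-o(1))\tfrac\eps2\leq\tfrac1n\textstyle\sum_tI_t,
\end{equation}
where $I_t=I(X_{1t};X_{1t}+S_t/a_1|\Omega_t)$. Here $X_{1t}$ is independent of $(S_t,\Omega_t)$. The bounds of Lemmas \ref{simple} and \ref{sharp} are concave in $J$, so they apply to $I_t$ with $J=j_t$.

Step 2 (power control is negligible). Let $p_t=\E X_{1t}^2$ and
\begin{equation*}
 \gamma(p)=\C(\eps)+\C'(\eps)(p-\eps)-\C(p)\geq0.
\end{equation*}
By (\ref{c1}) and $\sum_tp_t\leq n\eps$,
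\begin{equation}\label{own}
 \tfrac1n\textstyle\sum_t\big[\gamma(p_t)+D(X_{1t})\big]\leq d_1=O(\eps^\beta).
\end{equation}
Fix $0<\theta<\frac13$ and let $F=\{t:p_t>(1+\theta)\eps\}$. The function $\gamma$ is convex and vanishes at $\eps$, so $\gamma(p)/p$ increases for $p>\eps$. At $p=(1+\theta)\eps$ this ratio is of order $\eps$. Therefore (\ref{own}) gives $\frac1n\sum_{t\in F}p_t=O(\eps^{\beta-1})$. By Lemma \ref{simple}(b), the Cauchy-Schwarz inequality and $\beta>3$,
\begin{equation}\label{flash}
 \frac1n\sum_{t\in F}I_t\leq\Big(\frac{\bar\jmath}n\sum_{t\in F}p_t\Big)^{1/2}=o(\eps).
\end{equation}

Step 3 (Gaussian $X_1$). For $t\notin F$, Lemma \ref{simple}(a) gives $I_t\leq(1+\theta)\eps j_t/2$. With (\ref{budget}), (\ref{need2}) and (\ref{flash}),
\begin{equation*}
 \Delta/L\geq\bar\jmath\geq\frac{1-o(1)}{1+\theta}.
\end{equation*}
Letting $\theta\to0$ completes the proof of (\ref{gaussgap}).

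Step 4 (general $X_1$). Let $\alpha^2=\eps^{1-\kappa-\theta}$, so that $\alpha<1$ and $\alpha^2/\eps\to\infty$. Define
\begin{equation*}
 T=\big\{t\notin F:\E[X_{1t}^2;|X_{1t}|>\alpha]>\theta\eps\big\}.
\end{equation*}
For $t\in T$, Lemma \ref{cost}(a) gives
\begin{equation*}
 D(X_{1t})\geq\tfrac1{2e}\big[\tfrac1{25}\theta\eps\alpha^2-\tfrac12\eps^2\big]_+^2,
\end{equation*}
which is of order $\eps^2\alpha^4$. By (\ref{own}), $|T|/n=O(\eps^{\beta-2}\alpha^{-4})$.

For $t\notin F$, let $E_t$ be the event $|X_{1t}|>\alpha$ if $t\in T$, and the event $|X_{1t}|>1/\eps$ otherwise. Put $q_t=\Pr(E_t)$. Chebyshev's inequality and $3\kappa=5-\beta$ give
\begin{equation*}
 \bar q\triangleq\frac1n\sum_{t\notin F}q_t\leq\frac{|T|}n\,\frac{2\eps}{\alpha^2}+2\eps^3=O(\eps^{1+3\theta}).
\end{equation*}
Conditioning on the indicator of $E_t$ reduces $I_t$ by at most the binary entropy $H(q_t)$. Apply Lemma \ref{simple}(b) given $E_t$, and Lemma \ref{sharp} with $v=\eps$ given $E_t^c$. We obtain
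\begin{multline}\label{split}
 I_t\leq H(q_t)+\sqrt{2\eps q_tj_t}+3c_\theta\eps j_t\\
 +\big(\tfrac1{\pi^2}+\theta\big)\,j_t\,\E\big[X_{1t}^2\ln_+(X_{1t}^2/\eps);E_t^c\big].
\end{multline}
After summing over $t\notin F$ and dividing by $n$, the first two terms contribute at most $H(\bar q)+\sqrt{2\eps\bar q}=o(\eps)$.

In the last expectation, the values $|X_{1t}|\leq\alpha$ contribute at most $(1+\theta)(\kappa+\theta)\eps\ln(1/\eps)$. Larger values occur only for $t\notin T$. They carry power at most $\theta\eps$ and satisfy $X_{1t}^2/\eps\leq\eps^{-3}$, so they contribute at most $3\theta\eps\ln(1/\eps)$. Combining (\ref{need2}), (\ref{flash}) and (\ref{split}),
\begin{multline*}
 \tfrac12-o(1)\leq\bar\jmath\,\ln(1/\eps)\\
 \times\Big\{\big(\tfrac1{\pi^2}+\theta\big)\big[(1+\theta)(\kappa+\theta)+3\theta\big]+o(1)\Big\}.
\end{multline*}
Letting $\theta\to0$ and using (\ref{budget}), we conclude that
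\begin{equation*}
 \frac\Delta L\geq\bar\jmath\geq(1-o(1))\frac{\pi^2}{2\kappa\ln(1/\eps)}.
\end{equation*}
This completes the proof of (\ref{hkgap}).
\end{IEEEproof}

\section{Capacity Results}
\begin{corollary}\label{three}
In the pulse regime,
\begin{equation*}
 \Cs-\RG^+=(1+o(1))L,\qquad \Cs-\RG=(1+o(1))L.
\end{equation*}
In particular, $\Cs>\RG^+\geq\RG$ on a nonempty open set of parameters $(a_1,a_2,P_1,P_2,P_3)$.
\end{corollary}
\begin{IEEEproof}
Since $\RH\leq\Cs\leq\bar R$, (\ref{hkgap}) gives $\Cs=\bar R-o(L)$. Now apply (\ref{gaussgap}). The estimates are uniform, so for some $\eps_0>0$ the strict inequality holds whenever $0<P_1<\eps_0$, $P_1^{-7/2}<a_1^2<P_1^{-9/2}$, $\frac14<a_2<\frac34$ and $P_2,P_3>a_1^6$.
\end{IEEEproof}

Three users is the least possible number, by \cite{Sato}\cite{Sason}. By (\ref{gaussgap}), Gaussian schemes can narrow their gap if the strong link is made stronger. No fixed number of decibels is enough to catch up.

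\begin{corollary}
Fix $M\geq1$. In the pulse regime with $P_2,P_3\geq M^3a_1^6$ and $\eps$ small enough, $\Cs$ exceeds the value of $\RG^+$ for the channel in which $a_1^2$ is replaced by $Ma_1^2$.
\end{corollary}
\begin{IEEEproof}
The bound $\bar R$ does not depend on $a_1$, and the exponent of the modified channel tends to $\beta$. Its Gaussian gap is therefore $(1+o(1))L/M$, whereas $\bar R-\Cs=o(L)$.
\end{IEEEproof}

\section{Illustration and Discussion}
The mechanism can be read off the proofs. To approach $\bar R$, receiver 2 must decode about $\eps/2$ nats from user 1 through the private signal of user 2. Users 2 and 3 pay for this in proportion to the Fisher information $J$ of that signal. With Gaussian inputs, a received power $v$ buys at most $Jv/2$ nats. A pulse of probability $q$ that pushes the private signal beyond the edge of its support is recognized almost with certainty, and is worth about $\ln(1/q)$ nats. Such crossings can occur with probability close to $Jv/\pi^2$. The condition $\beta>3$ makes bursts of Gaussian power too costly at receiver 1. The condition $\beta<5$ keeps pulses affordable there, since they change no moment below the fourth.

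The comparison in Theorem \ref{main} is with all Gaussian schemes, and it does not use the formula of \cite[Theorem 1]{LiuErkip}. In the pulse regime that formula has gap $(1+o(1))\eps/2$, so the Gaussian scheme of Case 1 already exceeds it.

Regarding longer cascades, the advantage of non-Gaussian inputs can be repeated along the chain.

\begin{corollary}
There is a constant $c>0$ such that, for every $K\geq3$, some $K$-user CGZIC with all cross gains nonzero has sum capacity at least $c\lfloor K/3\rfloor$ above every Gaussian HK sum rate with time sharing and power control.
\end{corollary}
\begin{IEEEproof}
Fix a 3-user channel on which the scheme of Case 2 has sum rate $\RG^++c$ with $c>0$. Line up $\lfloor K/3\rfloor$ copies of it, followed by at most two single users of unit power. If user $i$ begins a group other than the first, set $a_{i-1}^2=1+P_i$.

For the achievability, each triple uses the scheme of Case 2 and each single user sends a Gaussian codeword at rate $\C(1)$. The last user of a group, say $i-1$, then has a Gaussian codebook of rate at most $\C(P_{i-1})$. Receiver $i$ can decode and remove it first, treating its own signal as noise, because $a_{i-1}^2P_{i-1}/(1+P_i)=P_{i-1}$. So the rates of the groups add.

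For the converse, give each such receiver the codeword of user $i-1$. The groups decouple. A Gaussian HK scheme then obtains at most $\RG^+$ from each triple and $\C(1)$ from each single user.
\end{IEEEproof}

Whether (\ref{hkgap}) also holds with $R=\Cs$ remains open. Inequalities (\ref{budget}) and (\ref{need}) are valid for every code, and with Lemma \ref{simple}(b) they give $\bar R-\Cs\geq(1-o(1))\eps L/4$. The passage to (\ref{need2}) is the only step that needs independent coordinates. Our results also leave open the optimality of Gaussian inputs for the capacity region of the 2-user GZIC, which has no third receiver to restrain power control.

\end{document}
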